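# LOCAL CONVERGENCE OF STRUCTURED SECANT METHODS FROM THE CONVEX CLASS: THE SHARP DIMENSION-FREE EXPONENT FOR INITIAL ERRORS OF BOUNDED RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez proved that structured secant methods from the convex class converge locally and q-superlinearly. We strengthen his theorem with an error bound that does not involve the number of variables. We assume a nondegenerate minimizer, Hölder continuous data, a nearby starting point and a positive definite initial Hessian approximation, which need not be accurate.

If the initial error in the approximated part of the Hessian has bounded rank, the error after $k$ steps is $O(\exp(-ck^{\gamma}))$, where $\gamma=(1+\sqrt5)/2$. The familiar dimension-free bound for the convex class has the form $(K/k)^{k/2}$. We also show that $\gamma$ is the best dimension-free exponent for each fixed member of the structured convex class. The examples are smooth and strongly convex, have zero initial error in the approximated part, and have dimension depending on $k$.

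**Key words.** secant, quasi-Newton, structured update, superlinear convergence, bounded deterioration, worst-case rate, least-squares.

## 1. Introduction.

The purpose of this paper is to measure what a secant method gains from knowing part of the Hessian. Theorem 3.2 of Martínez [1988] shows that the structured methods from the convex class are q-superlinearly convergent. Its conclusion is the same whether the unknown part has rank one or full rank. We give a local rate that depends on the spectrum of the initial error in the unknown part, and we find the exact dimension-free exponent when that error has bounded rank.

### 1.1. The Structured Secant Method.

Consider the minimization of $f:\mathbb R^n\to\mathbb R$, where
$$\nabla^2f(x)=C(x)+S(x),$$
both terms are symmetric, and only $C$ is available. Given $x$ and a symmetric approximation $A$ to $S(x)$, one step is
$$(A+C(x))s=-\nabla f(x),\qquad x_+=x+s,\qquad A_+=A+\Delta(s,y,z). \tag{1.1}$$
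Here $y=y^\#+C(\bar x)s$ and $z=As+C(\bar x)s$, the vector $y^\#$ approximates $S(x_+)s$, and $\bar x\in[x,x_+]$. The correction is
$$\Delta(s,y,z)=\frac{yy^T}{y^Ts}-\frac{zz^T}{z^Ts}+\phi\,z^Ts\Big(\frac y{y^Ts}-\frac z{z^Ts}\Big)\Big(\frac y{y^Ts}-\frac z{z^Ts}\Big)^T. \tag{1.2}$$
The *convex class* is given by $\phi\in[0,1]$, with $\phi=0$ for BFGS and $\phi=1$ for DFP. Except in Section 4, $\phi$ may vary from step to step. This is the form of the structured update in equation (2.22) of Martínez [1988]. Taking $C=0$ gives the unstructured methods.

The matrix (1.2) has rank at most two, and it is unchanged when $s,y,z$ are multiplied by the same nonzero number.

### 1.2. Standard Assumptions.

**A1:** The function $f$ is $C^2$ near a local minimizer $x_*$.

**A2:** The matrix $\nabla^2f(x_*)$ is positive definite.

The method is invariant under affine changes of variables, so we use coordinates in which
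$$x_*=0,\qquad \nabla^2f(x_*)=I.$$
All norms refer to these coordinates. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

**A3:** There are $L,\epsilon_1>0$ and $\nu\in(0,1]$ such that, whenever $\sigma=\max\{\|x\|,\|x_+\|\}\le\epsilon_1$,
$$\|\nabla^2f(x)-I\|\le L\|x\|^\nu,\qquad \|C(x)-C(x_*)\|\le L\|x\|^\nu,\qquad \|y^\#-S(x_*)s\|\le L\sigma^\nu\|s\|.$$

Theorem 3.2 of Martínez [1988] assumes A1–A3 with $\nu=1$. It gives q-superlinear convergence when both $\|x_0-x_*\|$ and $\|A_0-S(x_*)\|$ are small.

### 1.3. Local Convergence Rates for Secant Methods.

The bounded deterioration theory of Broyden, Dennis and Moré [1973] was carried to structured updates by Dennis and Walker [1981] and to the convex class by Griewank and Toint [1982]. Martínez [1988] combined the two. Related results are due to Dennis, Martínez and Tapia [1989], Engels and Martínez [1991], and Yabe and Yamaki [1996]. These theorems establish superlinear convergence without an explicit rate.

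For the unstructured convex class, Rodomanov and Nesterov [2021b, 2022] obtained bounds of the form $(Kn/k)^{k/2}$. Jin and Mokhtari [2023] obtained $(K/k)^{k/2}$, free of $n$, when the initial matrix is accurate in the Frobenius norm. In both cases the guaranteed number of correct digits grows like $k\log k$. The greedy methods of Rodomanov and Nesterov [2021a] are faster, but they use further Hessian information and their rate depends on $n$.

Weaker smoothness and inaccurate initial matrices are not new in themselves. For example, An [2026] allows both in a superlinear convergence theorem for a BFGS-based method. Our contribution is the rate and the matching lower bound.

Several ideas below have antecedents. Relating the speed to the singular values of the initial error goes back to the Hilbert space analysis of Griewank [1987]. Determinant potentials were used by Byrd and Nocedal [1989] and by Rodomanov and Nesterov [2021b]. Ours is a regularized determinant of the *error* matrix, used much like the elliptical potential in online regression. Gay [1979] exploited pairs of consecutive steps for Broyden's nonsymmetric update. Fitting a function to a prescribed run with disjoint cutoff functions is a known device, used for BFGS by Liu, Li and Wen [2026].

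### 1.4. Material to Follow.

Throughout, $\gamma=(1+\sqrt5)/2$. Section 2 bounds the number of steps whose error ratio is at least a given number $t$. Section 3 contains the main theorem. Under A1–A3, if $A_0+C(x_*)$ is positive definite, $A_0-S(x_*)$ has rank at most $p$ with $p\ge1$, and $x_0$ is close to $x_*$, it gives
$$\|x_k-x_*\|\le\exp\Big(Kp-\frac{k^\gamma}{Kp^{\gamma-1}}\Big)\|x_0-x_*\|\qquad(k\ge p).$$
Neither $K$ nor the radius of convergence depends on $n$. The theorem also gives a bound for initial errors of any rank. We do not track how $K$ depends on the conditioning of the initial matrix.

Section 4 shows that $\gamma$ cannot be increased. The examples have nonconstant $C$ and dimension depending on $k$, so optimality is not asserted for a fixed $n$ or for the unstructured subclass. Section 5 treats nonlinear least squares.

## 2. Bounded Deterioration.

In Sections 2 and 3 we fix $\kappa\ge1$. The letter $K$ denotes positive constants that depend only on $\kappa$ and $\nu$ and may change from line to line. Put
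$$E=A-S(x_*),\qquad\text{so that}\qquad I+E=A+C(x_*).$$
For a unit vector $u$, let $P=I-uu^T$, $a=u^TEu$, $b=PEu$ and $c=(1-\phi)/(1+a)$. With exact data, the updated error would be
$$\begin{aligned}\mathcal T(E,u)&=E+\Delta(u,u,(I+E)u)\\&=E-auu^T-ub^T-bu^T-cbb^T=PEP-cbb^T.\end{aligned} \tag{2.1}$$

### 2.1. Important Bounds.

Call $(x,E)$ *good* if $0<\|x\|\le\epsilon_2$ and $(2\kappa)^{-1}I\preceq I+E\preceq2\kappa I$, with $\epsilon_2$ as in the next proposition.

**PROPOSITION 2.1.** *Suppose A1–A3 hold. There is $\epsilon_2>0$, depending only on $\kappa,\nu,L,\epsilon_1$, such that (1.1) is well defined at every good pair. With $u=s/\|s\|$, $\theta=\|Eu\|$ and $\eta=L\|x\|^\nu$, we have $\eta\le1$ and*
$$E_+=\mathcal T(E,u)+Z,\qquad \operatorname{rank}Z\le4,\qquad\|Z\|\le K\eta, \tag{2.2}$$
$$\|\nabla f(x_+)+Es\|\le K\eta\|s\|, \tag{2.3}$$
$$\|E_+-E\|+\|x_+\|/\|x\|\le K(\theta+\eta). \tag{2.4}$$

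*Proof.* The matrix $A+C(x)$ is within $\eta$ of $I+E$. For small $\epsilon_2$ its inverse has norm at most $4\kappa$, so $0<\|s\|\le K\|x\|$ and $\sigma\le K\|x\|\le\epsilon_1$. By A3,
$$\|y-s\|+\|z-(I+E)s\|\le K\eta\|s\|.$$
On the set where $\|s\|=1$, $\|y\|,\|z\|\le K$ and $y^Ts,z^Ts\ge1/K$, the correction (1.2) is Lipschitz in $(y,z)$ in the operator norm, uniformly in $n$ and $\phi$. Since $Z$ is a difference of two such corrections, (2.2) follows.

Next, $\|\nabla f(x_+)-\nabla f(x)-s\|\le K\eta\|s\|$. Substituting $\nabla f(x)=-(A+C(x))s$ gives (2.3). Finally, (2.4) follows from (2.1)–(2.3) and $\|x_+\|\le2\|\nabla f(x_+)\|$. •

The perturbation $C(x)-C(x_*)$ may have full rank, but only a matrix of rank at most four enters $E_+$. This is why the dimension drops out.

*Remark.* One can write $\Delta=(y-z)v^T+v(y-z)^T-((y-z)^Ts)vv^T$ with the scale $v=(1-\tau)y/y^Ts+\tau z/z^Ts$. Here $\tau\in[0,1]$ solves $(1-\tau)^2-\tau^2y^Ts/z^Ts=\phi$. Some versions of the method form this scale with $(A+C(x))s$ in place of $z$. The correction then changes by at most $K\eta$ and still has rank at most two. Proposition 2.1, and hence all of Sections 2 and 3, holds for these versions too.

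### 2.2. Basic Lemma.

For $t>0$ define
$$\Phi_t(E)=\log\det(I+E^2/t^2),\qquad H_t(E,u)=\|(E+itI)^{-1}Eu\|.$$
The first assertion below is the eigenvalue property of Fletcher [1970].

**LEMMA 2.2.** *Let $mI\preceq I+E\preceq MI$ with $0<m\le1\le M$. Then $\mathcal T=\mathcal T(E,u)$ satisfies the same inequalities, and*
$$\Phi_t(\mathcal T)\le\Phi_t(E)-\frac mM H_t(E,u)^2.$$

*Proof.* Let $G$ be the compression of $E$ to $u^\perp$. We have $\mathcal Tu=0$. On $u^\perp$, the matrix $I+\mathcal T$ lies between the Schur complement $I+G-bb^T/(1+a)$ and $I+G$. Both have spectrum in $[m,M]$.

Let $g=b^T(G+itI)^{-1}b$ and $\mu=u^T(E+itI)^{-1}u=1/(a+it-g)$. Then
$$\det(E+itI)=\frac{\det(G+itI)}\mu,\qquad\det(\mathcal T+itI)=it\,(1-cg)\det(G+itI).$$
Let $\lambda_j$ be the eigenvalues of $E$, and let $u_j$ be the coordinates of $u$ in an orthonormal eigenbasis. Since $\mu g=(a+it)\mu-1$,
$$\frac{\det(\mathcal T+itI)}{\det(E+itI)}=\sum_j\pi_j\frac{it}{\lambda_j+it},\qquad \pi_j=u_j^2\Big(\phi+(1-\phi)\frac{1+\lambda_j}{1+a}\Big).$$
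The $\pi_j$ sum to one, and $\pi_j\ge(m/M)u_j^2$. By convexity, the squared modulus of the quotient is at most
$$1-\sum_j\pi_j\frac{\lambda_j^2}{\lambda_j^2+t^2}\le1-\frac mMH_t(E,u)^2.$$
The logarithm of that squared modulus is $\Phi_t(\mathcal T)-\Phi_t(E)$. •

### 2.3. Bounded Deterioration for the Structured Approximations.

**THEOREM 2.3.** *Suppose A1–A3 hold. At a good pair, for every $t>0$,*
$$\Phi_t(E_+)\le\Phi_t(E)-\frac{H_t(E,u)^2}{4\kappa^2}+K\log(1+\eta/t).$$

*Proof.* The matrix $X=(\mathcal T+itI)^{-1}Z$ has rank at most four and norm at most $K\eta/t$. Hence
$$\Phi_t(E_+)-\Phi_t(\mathcal T)=2\log|\det(I+X)|\le8\log(1+K\eta/t).$$
Now use Lemma 2.2 and the inequality $\log(1+K\xi)\le K\log(1+\xi)$, valid for $K\ge1$ and $\xi\ge0$. •

### 2.4. Counting Slow Steps.

A slow step need not have a large value of $H_t$. If it does not, and the data are accurate, then the following step does.

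**LEMMA 2.4.** *Suppose A1–A3 hold, $(x,E)$ and $(x_+,E_+)$ are good, and $\|x_+\|\ge t\|x\|$. Then*
$$H_t(E,u)^2+H_t(E_+,u_+)^2+\log(1+\eta/t)\ge1/K.$$

*Proof.* Let $\delta>0$ be a small constant, fixed at the end. The constants $K$ in the estimates below do not depend on it. If $\eta>\delta t$, the last term suffices. Otherwise (2.4) gives $t\le K\theta$, and so $\eta\le K\delta\theta$.

Put $w=s_+/\|s\|$. By (2.3) and the equation for $s_+$, we have $\|w\|\le K$. Also $\|C(x_+)-C(x_*)\|\le K\eta$. Therefore
$$\|(I+E_+)w-Eu\|\le K\eta,\qquad\text{and hence}\qquad \|w\|\ge\theta/K.$$
Let $R=(E+itI)^{-1}$ and $R_+=(E_++itI)^{-1}$. From $R_+=R-R_+(E_+-E)R$ and $\|R_+\|\le1/t$,
$$t\|R_+Eu\|\le(t+\|E_+-E\|)H_t(E,u)\le K\theta H_t(E,u).$$
Since $R_+$ commutes with $(I+E_+)^{-1}$, it follows that $t\|R_+w\|\le K\theta(H_t(E,u)+\delta)$. Divide by $\|w\|$ and use $u_+=R_+E_+u_++itR_+u_+$ to obtain
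$$1\le H_t(E_+,u_+)+K(H_t(E,u)+\delta).$$
Choose $\delta$ so that $K\delta\le1/2$. •

Write $\rho_k=\|x_{k+1}\|/\|x_k\|$ and $\eta_k=L\|x_k\|^\nu$.

**THEOREM 2.5.** *Suppose A1–A3 hold and $(x_k,E_k)$ is good for $0\le k\le N$. Then, for every $t>0$,*
$$\#\{k<N:\rho_k\ge t\}\le K\Big(\Phi_t(E_0)+\sum_{k=0}^N\log(1+\eta_k/t)\Big). \tag{2.5}$$

*Proof.* Sum Theorem 2.3 over $0\le k\le N$. Since $\Phi_t\ge0$, this bounds $\sum_{k\le N}H_t(E_k,u_k)^2$ by the right side of (2.5). Then sum Lemma 2.4 over the indices being counted. •

## 3. Local Convergence Theory.

In (2.5), each iterate with $\eta_k>t$ costs about as much as one more eigenvalue of $E_0$. Faster convergence leaves fewer such iterates, which in turn forces faster convergence. The following *effective rank* describes the outcome.

Let $\alpha_0=0$, $\alpha_1=1$ and $\alpha_{i+1}=3\alpha_i-\alpha_{i-1}$. For real $p,k\ge1$ put
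$$r_p(k)=\sup_{i\ge0}\,(pk^{\alpha_i})^{1/\alpha_{i+1}}=\sup\{p,\ (pk)^{1/3},\ (pk^3)^{1/8},\ (pk^8)^{1/21},\dots\}.$$

**PROPOSITION 3.1.** *The function $k/r_p(k)$ is nondecreasing, and $r=r_p(k)$ satisfies $r^3\ge k\,r_p(r)$. Moreover,*
$$r_p(k)=p\ \ (k\le p^2),\qquad r_p(k)\le p\,(k/p)^{2-\gamma}\ \ (k\ge p),\qquad\limsup_{k\to\infty}\frac{r_p(k)}{k^{2-\gamma}}\le1. \tag{3.1}$$

*Proof.* The quotients $\alpha_i/\alpha_{i+1}$ are the iterates of $\xi\mapsto1/(3-\xi)$ starting at zero. They increase strictly to $2-\gamma<1$, which gives the monotonicity.

The inequality $r^{\alpha_{i+2}}\ge pk^{\alpha_{i+1}}$ is equivalent to $r^3\ge k(pr^{\alpha_i})^{1/\alpha_{i+1}}$. Taking the supremum over $i$ gives the second assertion.

The first two statements in (3.1) follow from $\alpha_{i+1}\ge2\alpha_i+1$ and $\alpha_i/\alpha_{i+1}<2-\gamma$. For the last, the terms with $i\ge j$ are at most $p^{1/\alpha_{j+1}}k^{2-\gamma}$, and each of the others is $o(k^{2-\gamma})$. Let $j\to\infty$. •

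Let $\tau_p$ be the Frobenius distance from $E_0=A_0-S(x_*)$ to the matrices of rank at most $p$. Put
$$\Omega_p=\max\{0,\log(\sqrt p/\tau_p)\},$$
with $\Omega_p=\infty$ if $\tau_p=0$. If an iterate equals $x_*$, the method stops and we regard all later iterates as $x_*$.

**THEOREM 3.2.** *Suppose A1–A3 hold, and let $\kappa,\beta\ge1$. There are $K=K(\kappa,\nu)$ and $\epsilon=\epsilon(\kappa,\beta,\nu,L,\epsilon_1)>0$ with the following property. If $A_0$ is symmetric and*
$$\|x_0-x_*\|\le\epsilon,\qquad\kappa^{-1}I\preceq A_0+C(x_*)\preceq\kappa I,\qquad\|A_0-S(x_*)\|_F^2\le\beta,$$
*then every structured secant method from the convex class is well defined and converges q-superlinearly to $x_*$. For all integers $k,p\ge1$,*
$$\|x_k-x_*\|\le\exp\Big(K\beta-\frac kK\min\Big\{\frac k{r_p(k)},\ \Omega_p\Big\}\Big)\|x_0-x_*\|. \tag{3.2}$$
*In particular, if $A_0-S(x_*)$ has rank at most $p$, one may take $\beta=\kappa^2p$, and then, with a larger $K(\kappa,\nu)$,*
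$$\|x_k-x_*\|\le\exp\Big(Kp-\frac{k^\gamma}{Kp^{\gamma-1}}\Big)\|x_0-x_*\|\qquad(k\ge p). \tag{3.3}$$

*Proof.* We need only consider nonzero iterates. Put
$$\ell_k=\sum_{j<k}\max\{1,\log(1/\rho_j)\}\ge k.$$

*Convergence.* Choose $\delta\in(0,1]$ with $K\delta\le1/(2\kappa)$, where $K$ is the constant in (2.2). Suppose the pairs with indices $0,\dots,N$ are good and $\sum_{k\le N}\eta_k\le\delta$. Since $\Phi_t(E_0)\le\beta/t^2$, Theorem 2.5 shows that at most $K\beta$ of the ratios $\rho_0,\dots,\rho_N$ are at least $1/e$. Every ratio is at most $K$, by (2.4). Hence
$$\|x_k\|\le e^{K_1\beta-\ell_k}\|x_0\|\qquad(k\le N+1), \tag{3.4}$$
where $K_1$ depends only on $\kappa$ and $\nu$.

Choose $\epsilon$ so that $e^{K_1\beta}\epsilon\le\epsilon_2$ and $L(e^{K_1\beta}\epsilon)^\nu\le\delta(1-e^{-\nu})$. The supposition then holds for $N=0$, and (3.4) gives
$$\eta_k\le\delta(1-e^{-\nu})e^{-\nu\ell_k}\qquad(k\le N+1). \tag{3.5}$$
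Thus $\sum_{k\le N+1}\eta_k\le\delta$ and $\|x_{N+1}\|\le\epsilon_2$. By Lemma 2.2 and (2.2), the spectrum of $I+E_{N+1}$ lies in $[\kappa^{-1}-K\delta,\kappa+K\delta]$. So the next pair is good, and (3.4) and (3.5) hold throughout the run.

For each $t>0$ the right side of (2.5) is bounded independently of $N$. Therefore $\rho_k\to0$.

*A recursive inequality.* Fix $p$ and write $\Omega=\Omega_p$. Let $p\le j<k$, $1\le T\le\min\{\nu\ell_j,\Omega\}$ and $t=e^{-T}$. Separating the $p$ eigenvalues of $E_0$ of largest modulus, we get
$$\Phi_t(E_0)\le p\log(1+\kappa^2e^{2T})+\tau_p^2e^{2T}\le KpT.$$
By (3.5),
$$\sum_{i\le k}\log(1+\eta_i/t)\le2jT+\sum_{i=j}^ke^{-\nu(\ell_i-\ell_j)}\le KjT.$$
So at most $K_2jT$ of the first $k$ ratios are at least $e^{-T}$, for a constant $K_2$.

Now take $T=\min\{\nu\ell_j,\Omega,k/(2K_2j)\}$. If $T\ge1$, at least half of these ratios are below $e^{-T}$, and so $\ell_k\ge kT/2$. If $T<1$, the same inequality follows from $\ell_k\ge k$. Hence there is $c_0=c_0(\kappa,\nu)\in(0,1]$ such that
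$$\ell_k\ge c_0k\min\{\ell_j,\ \Omega,\ k/j\}\qquad(p\le j<k). \tag{3.6}$$

*Solution of the recursion.* We prove by induction on $k$ that
$$\ell_k\ge\tfrac12c_0^2\,k\min\{k/r_p(k),\ \Omega\}. \tag{3.7}$$
Let $r=r_p(k)$ and $j=\lceil r/c_0\rceil$, so that $p\le j\le2r/c_0$. If $j\ge k$, then $k/r\le2/c_0$, and (3.7) follows from $\ell_k\ge k$.

If $j<k$, Proposition 3.1 gives
$$\frac{j^2}{r_p(j)}\ge\frac r{c_0}\cdot\frac r{r_p(r)}\ge\frac k{c_0r}.$$
The induction hypothesis then yields $\ell_j\ge\frac12c_0\min\{k/r,\Omega\}$. Also $k/j\ge\frac12c_0k/r$. Thus (3.6) implies (3.7).

Combining (3.4) and (3.7) proves (3.2). If $E_0$ has rank at most $p$, then $\Omega_p=\infty$ and $\|E_0\|_F^2\le\kappa^2p$, so (3.3) follows from (3.1). •

Theorem 3.2 of Martínez [1988] follows by taking $\nu=1$, $\kappa=2$ and $\beta=n$. We record three further consequences.

* By the last statement in (3.1), for each fixed rank the coefficient of $k^\gamma$ in (3.2) is eventually bounded below by a constant independent of that rank.
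* If $\tau_p$ decays geometrically, the choice $p=\lceil\sqrt k\rceil$ in (3.2) gives a dimension-free bound $O(\exp(-ck^{3/2}))$.
* For any initial error allowed in the theorem, (2.5) and $\rho_k\le K$ show that at most $K\beta/t^2$ ratios are at least $t$. The $i$th largest is therefore at most $(K\beta/i)^{1/2}$. Multiplying gives $\|x_k\|\le(eK\beta/k)^{k/2}\|x_0\|$, a structured version of the bound of Jin and Mokhtari [2023].

## 4. Optimality of the Exponent.

We show that a matrix error of rank $O(m)$ can sustain $mT$ steps with ratios at least $e^{-O(T)}$. During those steps, the nonlinearity can build a much smaller matrix error of rank $mT$, which sustains the next stage. Iterating produces the exponent $\gamma$.

Fix $\phi\in[0,1]$. In this section $K$ and the constants in $O(\cdot)$ are absolute. We work with finitely supported vectors and matrices, so new orthogonal directions are always available. Each finished construction lies in some $\mathbb R^n$.

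### 4.1. Slow Runs on a Quadratic.

An *exact run* is a sequence $(E_k,s_k)$, $0\le k\le N$, with $E_k$ symmetric, $\|E_k\|<1$, $s_k\ne0$, and
$$E_{k+1}=\mathcal T(E_k,s_k/\|s_k\|),\qquad(I+E_{k+1})s_{k+1}=E_ks_k. \tag{4.1}$$
These are the equations of the method on $\frac12\|x\|^2$. All the $s_k$ may be multiplied by a common nonzero factor.

We build such runs backwards. Suppose a run begins with $(E,s)$, and let $d=s/\|s\|$. Choose a unit vector $u\in\ker E$ and a small $\rho\ne0$. Write $\rho(I+E)d=au+b$ with $b\perp u$, and put
$$E'=E+auu^T+ub^T+bu^T+cbb^T,\qquad c=\frac{1-\phi}{1+a},\qquad s'=\frac{\|s\|}\rho\,u. \tag{4.2}$$
By (2.1), the pair $(E',s')$ can be prepended to the run. The ratio of step lengths is $|\rho|$, and $\|E'-E\|=O(|\rho|)$. The sign of a direction can be absorbed into the next $\rho$, so we take $d'=u$.

Let $W$ be the range of $E$ and $F$ its Moore–Penrose inverse. Primes denote the corresponding objects for $E'$.

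**LEMMA 4.1.** *(a) Suppose $d\in W$, and put $h=(F+I)d$ and $\omega=d^T(F+2I+E)d$. Then $a=0$, $Fb=\rho h$ and $b^TFb=\rho^2\omega$. If $\omega\ne0$, then $W'=W\oplus\mathbb Ru$ and*
$$F'=F-\frac{(h-u/\rho)(h-u/\rho)^T}\omega-(1-\phi)uu^T,$$
$$h'=\frac{h-u/\rho}{\rho\omega}+\phi u,\qquad\omega'=1+\phi-\frac1{\rho^2\omega}.$$

*(b) Suppose $b,\xi\in W$, $ca\ne1$, $E\xi=(1-ca)b$ and $b^T\xi=a$. Put $u'=(u-\xi)/\sqrt{1+\|\xi\|^2}$ and $P'=I-u'u'^T$. Then $W'=(W\oplus\mathbb Ru)\cap u'^\perp$ and*
$$F'=P'\Big(F-\frac{c}{1-ca}\xi\xi^T\Big)P'.$$
*Moreover, $d'$ is parallel to $u'+v'$, where $v'=\sqrt{1+\|\xi\|^2}\,P'\xi$ and $\|v'\|=\|\xi\|$.*

*Proof.* (a) The first statements follow from $b=\rho(I+E)d\in W$. We have $E'u=b$, and $E'x=Ex+(b^Tx)(u+cb)$ for $x\in W$. The proposed $F'$ maps these vectors to $u$ and $x$, so it inverts $E'$ on $W\oplus\mathbb Ru$. Applying it to $u$ gives $h'$ and $\omega'$.

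(b) Put $G=E+cbb^T$ and $X=F-c\xi\xi^T/(1-ca)$. Then $G\xi=b$ and $GX=EF$, so $X$ inverts $G$ on $W$. Also
$$E'=(I+u\xi^T)\,G\,(I+\xi u^T).$$
Hence $E'$ has rank $\dim W$ and annihilates $u-\xi$, which identifies $W'$. Since $Xu=0$, we get $E'XE'=E'$, and therefore $F'=P'XP'$. The last assertion follows from $P'u=P'\xi$ and $u^Tu'=(1+\|\xi\|^2)^{-1/2}$. •

Call $(E,d)$ *regular in* a subspace $V$ if there is a unit vector $u\in V$ such that $W=V\cap u^\perp$ and $d$ is parallel to $u+v$, with $v\in W$ and $\|v\|\le2$. In a backward step along this $u$, we may use $a$ as the free parameter, and then
$$b=a(I+E)v,\qquad|\rho|=|a|\sqrt{1+\|v\|^2}. \tag{4.3}$$

**LEMMA 4.2.** *There are absolute constants $M_0,K_0\ge2$ with the following property. Let $(E,d)$ be regular in $V$, with $\|E\|\le1/2$ and $\|F\|\le M$, where $M\ge M_0$. One can prepend between $K_0^{-1}\log M$ and $K_0\log M$ steps so that:*

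1. *each has $|\rho|\ge M^{-2}$, and the sum of the $|\rho|$ is at most $K_0M^{-1/4}$;*
2. *all new steps and matrix ranges lie in a space $V'\supset V$ of dimension $\dim V+3$;*
3. *the new initial pair is regular in $V'$, and its Moore–Penrose inverse has norm at most $K_0M$.*

*Proof.* The symbol $\sim$ refers to $M\to\infty$, uniformly in the data. The bounds on $\rho$ obtained below keep every $E$ of norm less than one. Steps 1–3 create one dominant term in $F$, and the remaining steps reduce it geometrically.

*Step 1.* Use (4.3) with $a=-M^{-3/2}$. The matrix $G=E+cbb^T$ has an inverse $X$ on $W$ with $\|X\|\le2M$. Block inversion shows that the new matrix is invertible on $V$, with inverse
$$X+ww^T/\tilde a,\qquad w=u-Xb=u+O(M^{-1/2}),\qquad\tilde a=a-b^TXb\sim-M^{-3/2}.$$
The quantities of Lemma 4.1(a) are now $h_1=w/\tilde a+u$ and $\omega_1=1/\tilde a+2+a$. In particular,
$$h_1h_1^T/\omega_1=ww^T/\tilde a+O(1),\qquad\|h_1/\omega_1\|\sim1. \tag{4.4}$$

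Steps 2–4 use orthonormal vectors $u_2,u_3,u_4$ orthogonal to $V$. Together with $V$ they span $V'$.

*Step 2.* Use $u_2$ and $\rho=1/M$. By Lemma 4.1(a) and (4.4), the terms $ww^T/\tilde a$ cancel and the new inverse is $O(M)$. Also $\|h_2\|\sim M$ and $\omega_2\sim M^{1/2}$.

*Step 3.* Use $u_3$ and $\rho=((1+\phi)\omega_2)^{-1/2}$, which has order $M^{-1/4}$. Put $\zeta_0=(h_2-u_3/\rho)/\sqrt{\omega_2}$. Lemma 4.1(a) gives
$$F=-\zeta_0\zeta_0^T+R_0,\qquad\|\zeta_0\|^2\sim M^{3/2},\qquad\|R_0\|\le K_3M,$$
with an absolute $K_3\ge1$. It also gives $\omega_3=0$ and $h_3=\sqrt{1+\phi}\,\zeta_0+\phi u_3$.

*Step 4.* Use $u_4$ and $\rho=1/\|h_3\|$, which has order $M^{-3/4}$. Since $\omega_3=0$, Lemma 4.1(b) applies with $a=0$ and the unit vector $\xi_0=\rho h_3$. The new pair is regular in $V'$.

*Further steps.* At a regular pair put
$$\mu=\frac1{v^T(F+2I+E)v},\qquad\xi=\mu(F+I)v. \tag{4.5}$$
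We verify below that $\mu$ is defined and small. The equation $a(1-ca)=\mu$, that is, $a(1+\phi a)/(1+a)=\mu$, then has a solution $a=\mu+O(\mu^2)$. With this $a$ in (4.3), the hypotheses of Lemma 4.1(b) hold.

Number these steps $j=1,2,\dots$, and count Step 4 as $j=0$. By Lemma 4.1(b), the inverse just before step $j$ is $-\zeta_j\zeta_j^T+R_j$, where
$$\zeta_{j+1}=P'\zeta_j,\qquad\|R_{j+1}\|\le\|R_j\|+2\|\xi_j\|^2.$$
Put $\delta_j=M/\|\zeta_j\|^2$ and $e_j=\zeta_j/\|\zeta_j\|$. We perform step $j$ as long as $\delta_j\le\delta_*$, a small absolute constant. We claim that for these $j$
$$\tfrac12\le\|\xi_j\|\le2,\qquad\operatorname{dist}(\xi_j,\mathbb Re_j)\le K_4\delta_j. \tag{4.6}$$
The constants are chosen in the order $K_4$, $\delta_*$, $M_0$. The claim holds for $j=0$, because the distance is $O(M^{-3/4})$ and $\delta_0\sim M^{-1/2}$.

Assume (4.6) up to $j$. Since $\|P'\xi_j\|^2=\|\xi_j\|^2/(1+\|\xi_j\|^2)$,
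$$\frac{\delta_j}{\delta_{j+1}}=\frac1{1+\|\xi_j\|^2}+O(K_4\delta_j)\in\Big[\frac16,\frac56\Big]. \tag{4.7}$$
Thus $j=O(\log M)$ and $\|R_{j+1}\|\le2K_3M$. The next vector $v$ is parallel to $P'\xi_j$ and has norm $\|\xi_j\|$, so
$$|e_{j+1}^Tv|=\|\xi_j\|(1+O(K_4\delta_j))\ge1/3.$$
If $\delta_{j+1}\le\delta_*$, substitution in (4.5) gives
$$\mu=-\frac{1+O(\delta_{j+1})}{\|\zeta_{j+1}\|^2(e_{j+1}^Tv)^2},\qquad\xi_{j+1}=\frac{e_{j+1}}{e_{j+1}^Tv}+O(\delta_{j+1}). \tag{4.8}$$
The constants in (4.8) depend only on $K_3$. This fixes $K_4$ and proves the second part of (4.6). It also gives
$$\log\|\xi_{j+1}\|=-\log\|\xi_j\|+O(K_4\delta_{j+1}).$$
As $\|\xi_0\|=1$ and the $\delta_j$ increase geometrically, $\big|\log\|\xi_{j+1}\|\big|=O(K_4\delta_*)\le\log2$. This proves (4.6).

By (4.7), the first index with $\delta_j>\delta_*$ has order $\log M$. At that index the pair is regular and $\|F\|\le M/\delta_*+2K_3M$. By (4.3) and (4.8), the ratio $|\rho|$ in step $j\ge1$ has order $\|\zeta_j\|^{-2}$. These ratios are therefore at least $M^{-2}$ and have sum $O(1/M)$. Together with the ratios in Steps 1–4, this proves assertion 1. •

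**PROPOSITION 4.3.** *Let $1\le m\le T$ be integers and let $d$ be a unit vector. There is an exact run whose steps and matrix ranges lie in a space $V$ of dimension $3m+1$, with $E_N=0$, $s_N/\|s_N\|=d$, and*
$$mT\le N\le KmT,\qquad\|E_k\|\le\tfrac12e^{-T},\qquad\|s_{k+1}\|\le\tfrac1{10}\|s_k\|,\qquad\|s_N\|\ge e^{-KmT^2}\|s_0\|.$$

*Proof.* The pair $(0,d)$ is regular in $\mathbb Rd$. Apply Lemma 4.2 successively with $M=K_0^ie^{K_5T}$ for $i=0,\dots,m-1$, where $K_5$ is a large absolute constant. Since $m\le T$, every $\log M$ lies between $K_5T$ and $(K_5+\log K_0)T$. Each application thus contributes between $T$ and $KT$ steps, with ratios at least $e^{-KT}$. The sum of all ratios, and hence every $\|E_k\|$, is $O(e^{-K_5T/4})$. •

### 4.2. Realizing a Prescribed Run.

A *chain* consists of nonzero vectors $s_0,\dots,s_N$, symmetric matrices $A_0,\dots,A_N$ of norm at most $1/4$, and vectors $y_k,z_k$ for $k<N$, such that
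$$A_{k+1}=A_k+\Delta(s_k,y_k,z_k),\qquad\|s_{k+1}\|\le\tfrac1{10}\|s_k\|,$$
$$\|y_k-s_k\|+\|z_k-(I+A_k)s_k\|\le\|s_k\|\,\|s_{k+1}\|, \tag{4.9}$$
$$\|A_ks_k-(I+A_{k+1})s_{k+1}\|\le\|s_k\|^2. \tag{4.10}$$

For $f=f_1+f_2$ we use the structure
$$C=\nabla^2f_1,\qquad S=\nabla^2f_2,\qquad y^\#=\nabla f_2(x_+)-\nabla f_2(x),\qquad\bar x=x_+. \tag{4.11}$$

**LEMMA 4.4.** *There are absolute constants $L_0$ and $\varepsilon_0\in(0,1/20]$ with the following property. Every chain with $\|s_0\|\le\varepsilon_0$ is generated by (1.1) and (4.11) for some $C^\infty$ functions $f_1,f_2$ with $L_0$-Lipschitz Hessians. The sum $f$ is strongly convex with minimizer $0$, $\nabla^2f_1(0)=I$, $\nabla^2f_2(0)=0$, and $\frac12\|s_k\|\le\|x_k\|\le\frac32\|s_k\|$.*

*Proof.* Put $D_0=0$. By (4.9) there are symmetric matrices $D_{k+1}$ with
$$D_{k+1}s_k=z_k-(I+A_k)s_k,\qquad\|D_{k+1}\|\le\|s_{k+1}\|;$$
a multiple of a reflection will do. Define
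$$g_k=-(I+A_k+D_k)s_k,\qquad x_N=g_N,\qquad x_k=x_{k+1}-s_k.$$
Backward induction gives the stated bounds on $\|x_k\|$, and also $\|x_{k+1}\|\le\|x_k\|/5$.

Define $g_k''$ by $g_N''=0$ and $g_{k+1}''-g_k''=y_k-(I+D_{k+1})s_k$. Put $g_k'=g_k-x_k-g_k''$, so that $g_N'=0$. By (4.9) and (4.10), the increments of both sequences from $k$ to $k+1$ are $O(\|s_k\|^2)$. Hence $g_k'$ and $g_k''$ are $O(\|x_k\|^2)$.

Fix a smooth function $\chi$ on $\mathbb R$ that equals one near zero and vanishes on $[1/4,\infty)$. The functions $\chi_k(x)=\chi(\|x-x_k\|^2/\|x_k\|^2)$ have disjoint supports, none containing $0$. Set
$$f_1(x)=\tfrac12\|x\|^2+\sum_k\chi_k(x)\Big[g_k'^T(x-x_k)+\tfrac12(x-x_k)^TD_k(x-x_k)\Big],$$
$$f_2(x)=\sum_k\chi_k(x)\,g_k''^T(x-x_k).$$
For $j\le3$, the $j$th derivative of $\chi_k$ has operator norm $O(\|x_k\|^{-j})$ in every dimension. So each summand has second derivative $O(\|x_k\|)$ and third derivative $O(1)$. This gives the Lipschitz bound, and strong convexity for small $\varepsilon_0$.

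Finally, $\nabla f(x_k)=g_k$, $\nabla f_2(x_k)=g_k''$ and $C(x_k)=I+D_k$. Substitution in (1.1) reproduces $s_k,y_k,z_k$ and $A_{k+1}$. •

### 4.3. Building Up the Rank.

Fix $\varepsilon\in(0,\varepsilon_0]$. Call $(q,T)$ *attainable* if, for every symmetric $G$ of rank at most $q$ and norm at most $e^{-T}$, and every unit vector $d$, there is a chain with
$$A_0=0,\qquad\|s_0\|=\varepsilon,\qquad A_N=G,\qquad s_N/\|s_N\|=d,\qquad\|s_N\|\ge e^{-T}.$$
Attainability is preserved when $q$ decreases or $T$ increases.

**LEMMA 4.5.** *(a) For each integer $q\ge1$, some pair $(q,T)$ is attainable.*

*(b) There is an absolute constant $K_6$ such that, if $1\le m\le T$ are integers and $(8m,T)$ is attainable, then $(mT,K_6mT^2)$ is attainable.*

*Proof.* (a) Put $t_0=\varepsilon$, $t_{k+1}=t_k^2/4$ and $e^{-T}=t_q/2$. Take a spectral decomposition $G=\sum_{k<q}\lambda_ku_ku_k^T$, padded with zero coefficients, and put $u_q=d$. Let $s_k=z_k=t_ku_k$ and $y_k=(1+\lambda_k)s_k$. Then $\Delta(s_k,y_k,z_k)=\lambda_ku_ku_k^T$ and $\|A_k\|\le t_q/2$, from which (4.9) and (4.10) follow.

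(b) Put $T'=K_6mT^2$. Let $G$ have rank at most $mT$ and norm at most $e^{-T'}$. Take the exact run of Proposition 4.3 ending in the direction $d$, and let $\Pi$ be the orthogonal projector onto $V^\perp$. Since $N\ge mT$, we can write
$$\Pi G\Pi=\sum_{k<N}\lambda_ke_ke_k^T,\qquad e_k\in V^\perp,\quad\|e_k\|=1,\quad|\lambda_k|\le e^{-T'}.$$
We produce one of these terms in each step. Let $b_k=s_k^T(I+E_k)s_k/\|s_k\|^2\in[3/4,5/4]$. Take $o_k=0$ if $\lambda_k\ge0$ and $o_k=2$ otherwise. For a multiple $w_k$ of $e_k$, put
$$y_k=s_k+\|s_k\|w_k,\qquad z_k=(I+E_k)s_k+o_kb_k\|s_k\|w_k.$$
By (1.2),
$$\Pi\,\Delta(s_k,y_k,z_k)\,\Pi=\big[1-b_ko_k^2+\phi b_k(1-o_k)^2\big]w_kw_k^T.$$
The bracket is at least $1$ for $o_k=0$ and at most $-1$ for $o_k=2$. We can therefore make this matrix equal to $\lambda_ke_ke_k^T$, with $\|w_k\|\le e^{-T'/2}$.

Define
$$Z_k=\Delta(s_k,y_k,z_k)-(E_{k+1}-E_k),\qquad A_k=E_k+G-\sum_{j=k}^{N-1}Z_j.$$
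Then $A_{k+1}=A_k+\Delta(s_k,y_k,z_k)$ and $A_N=G$. By (2.1) and the Lipschitz property of $\Delta$, we have $\|Z_k\|=O(e^{-T'/2})$. Hence
$$\|A_k-E_k\|\le KmTe^{-T'/2}. \tag{4.12}$$
For large $K_6$ this gives $\|A_k\|\le\min\{e^{-T},1/4\}$. Also $\Pi A_0\Pi=0$, so $A_0$ has rank at most $2\dim V\le8m$.

By hypothesis, some chain starts from the zero matrix and ends at this $A_0$, with a last step in the direction of $s_0$ and of length at least $e^{-T}$. Rescale all our $s_k,y_k,z_k$ by one factor so that $s_0$ is that last step. Then $\|s_N\|\ge e^{-T-KmT^2}$.

By (4.1) and (4.12), the left sides of (4.9) and (4.10) are at most $KmTe^{-T'/2}\|s_k\|$. For a large absolute $K_6$, this is at most $\|s_N\|\|s_k\|$, and $\|s_N\|\ge e^{-T'}$. Concatenating the two sequences gives the required chain. •

**THEOREM 4.6.** *Let $\phi\in[0,1]$ be fixed and let $\epsilon>0$. There is $\Gamma$ such that, for every integer $k\ge1$, there are a dimension $n$, functions $f_1,f_2\in C^\infty(\mathbb R^n)$ and a point $x_0$ with the following properties.*

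1. *The Hessians of $f_1$ and $f_2$ are $L_0$-Lipschitz, $f=f_1+f_2$ is strongly convex with minimizer $x_*=0$, $\nabla^2f_1(0)=I$, and $\nabla^2f_2(0)=0$.*
2. *We have $0<\|x_0\|\le\epsilon$, and the method (1.1), (4.11) started with $A_0=S(x_*)=0$ satisfies*
$$\|x_k-x_*\|\ge\exp(-\Gamma k^\gamma)\|x_0-x_*\|.$$

*Proof.* Take $\varepsilon=\min\{\varepsilon_0,\epsilon/2\}$. By Lemma 4.5(a), $(8,T_0)$ is attainable for some positive integer $T_0$. Put $B=4K_6T_0^2$. Lemma 4.5(b) with $m=1$ and $T=qT_0$ shows that $(q,Bq^2)$ is attainable for every integer $q\ge1$.

Choose $\Lambda\ge32B$ with $\Lambda^\gamma\ge8^\gamma(2B)^{1+\gamma}$. We prove by induction on $q$ that $(q,\Lambda q^\gamma)$ is attainable. Let $\mu=Bq^{2-\gamma}/\Lambda$. If $\mu\le1$, then $Bq^2\le\Lambda q^\gamma$ and we are done.

Otherwise put $m=\lceil\mu\rceil\le2\mu$ and $T=\lceil q/m\rceil$. Then $8m<q$ and $m\le T\le2q/m$. Since $(2-\gamma)(1+\gamma)=1$,
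$$m\,\Lambda(8m)^\gamma\le8^\gamma\Lambda\,(2B/\Lambda)^{1+\gamma}q\le q.$$
Thus $\Lambda(8m)^\gamma\le T$, and $(8m,T)$ is attainable by the induction hypothesis. Lemma 4.5(b) completes the induction, because $mT\ge q$ and
$$K_6mT^2\le4K_6q^2/\mu\le\Lambda q^\gamma.$$

Now take $q=2k$ and a chain ending at a matrix of rank exactly $2k$. Each correction has rank at most two, so $N\ge k$. Lemma 4.4 realizes this chain, with $\|x_0\|\le3\varepsilon/2\le\min\{\epsilon,1/2\}$ and
$$\|x_k\|\ge\tfrac12\|s_N\|\ge\tfrac12\exp(-\Lambda(2k)^\gamma).$$
So $\Gamma=2^\gamma\Lambda$ has the required property. •

These problems satisfy A1–A3 with $\nu=1$, $L=2L_0$ and $\epsilon_1=1$. For small $\epsilon$ they meet the hypotheses of Theorem 3.2 with $\kappa=\beta=1$ and any $p\ge1$. The exponent $\gamma$ in (3.3) is therefore the largest one that holds with constants independent of $n$.

## 5. Application to Nonlinear Least Squares.

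Let $f(x)=\frac12\|R(x)\|^2$, where $R$ is $C^2$ with components $R_i$ and Jacobian $J$. Take
$$C=J^TJ,\qquad S=\sum_iR_i\nabla^2R_i,\qquad y^\#=[J(x_+)-J(x)]^TR(x_+),\qquad\bar x=x_+.$$
The resulting vector $y$ is the one proposed by Al-Baali and Fletcher [1985]. No sizing of $A$ is used.

**THEOREM 5.1.** *Suppose A1 and A2 hold, $J$ and $\nabla^2f$ are Lipschitz continuous at $x_*$, and $J(x_*)$ has full column rank. Let $p=\max\{1,\operatorname{rank}S(x_*)\}$. If $A_0=0$ and $x_0$ is close enough to $x_*$, then every structured secant method from the convex class converges q-superlinearly and satisfies (3.3). The constant $K$ depends only on the extreme eigenvalues of $J(x_*)^TJ(x_*)$ relative to $\nabla^2f(x_*)$.*

*Proof.* Lemma 4.1 of Martínez [1988] states that, under these assumptions, $\|y^\#-S(x_*)s\|$ is at most a constant times $\sigma\|s\|$ near $x_*$. The matrix $C$ is Lipschitz continuous at $x_*$ because $J$ is. So A3 holds with $\nu=1$. The matrix $A_0+C(x_*)=J(x_*)^TJ(x_*)$ is positive definite, and $E_0=-S(x_*)$ has rank at most $p$. Apply Theorem 3.2. •

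For example, suppose that at most $q$ residuals are nonzero at $x_*$ and that each of them depends nonlinearly on at most $m$ linear combinations of the variables. Then $\operatorname{rank}S(x_*)\le qm$, whatever the number of variables. The method does not need to know which residuals these are.
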